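\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mlab}{m_{\mathrm{lab}}}
\newcommand{\mroot}{m_{\mathrm{root}}}
\newcommand{\mlink}{m_{\mathrm{link}}}

\title{Learning Fairness Constraints from Clustering Demonstrations\\ without a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert can convey a fairness requirement by clustering small random subsets of a dataset. Galhotra, Saisubramanian and Zilberstein estimate the thresholds of the requirement from $\Theta(\log n)$ such demonstrations on $n$ nodes, provided that the expert names the clusters or the sampled nodes satisfy a geometric margin property. We remove both conditions. For a fixed number $k$ of clusters and a fixed number of groups, we determine the optimal number of demonstrations up to a constant factor, jointly in $n$, the demonstration size $s$, the accuracy $\eps$ and the failure probability $\delta$. At a small constant accuracy there is a sharp transition at $s=k$. For constant $s\ge k$ the answer is $\Theta(\log(1/\delta))$, independently of $n$. For $s<k$ it is $\Theta(n^{1-1/r}\log^{1/r}(1/\delta))$, where $r=\lceil (k-1)/(s-1)\rceil$. Our algorithms never use the distances between nodes. Our lower bounds hold separately for group fairness, equal representation and interpretability.
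\end{abstract}

\section{Introduction}
When a clustering decides who receives a service or who joins a team, the demographic composition of each cluster matters. Fair clustering algorithms control this composition through numerical thresholds~\cite{fairlet,bera}, which a designer may find hard to write down. Galhotra, Saisubramanian and Zilberstein~\cite{GSZ} proposed to learn them from an expert, who repeatedly takes a few random nodes and shows how the intended clustering divides them.

Their main guarantee is that $\Theta(\log n)$ demonstrations of constant size determine the thresholds within a factor $1\pm\eps$, with high probability, in either of two settings. In the first, the expert uses the same cluster names in all demonstrations. In the second, the sample has the \emph{margin property}: each sampled node is closer to all sampled nodes of its own cluster than to any other sampled node. Both conditions serve to match the blocks of one demonstration with the blocks of another.

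The margin property is a strong condition in this application. A fairness constraint typically takes effect by assigning some nodes to a cluster other than the nearest one, and such nodes can destroy the margin. Without a margin, two demonstrations that share no node may be impossible to match. \emph{How many demonstrations are needed when the expert gives no cluster names and the geometry gives no help?}

We answer this question. Let $s\ge2$ be the demonstration size, and put $L=\ln(1/\delta)$ and $r=\lceil (k-1)/(s-1)\rceil$. Define
\begin{equation}\label{eq:M}
\begin{gathered}
\mlab=\frac{L}{s\eps^2},\qquad \mroot=\frac{L}{(s\eps^2)^k},\qquad \mlink=\frac{n}{s^2},\\[2pt]
M=1+\mlab+\min\Big\{\mlink,\ \mlink^{1-1/r}\,\mroot^{1/r}\Big\}.
\end{gathered}
\end{equation}
As in~\cite{GSZ}, $k$ is a constant and the guarantee concerns clusters of size $\Theta(n)$. We prove that $O(M)$ demonstrations always suffice (Theorem~\ref{thm:upper}). We also prove that $\Omega(M)$ are necessary whenever $\eps$ and $L/(n\eps^2)$ are below a constant (Theorem~\ref{thm:lower}). Table~\ref{tab:results} specializes the result to the parameters of the earlier work.

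\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Extra condition & Size & Demonstrations & Reference\\
\hline\hline
Cluster names or margin & constant & $O(\log n)$ & \cite{GSZ}\\ \hline
None & $s\ge k$ & $\Theta(\log n)$ & Corollary~\ref{cor:const}\\ \hline
None & $2\le s<k$ & $\Theta(n^{1-1/r}\log^{1/r}n)$ & Corollary~\ref{cor:const}\\ \hline
\end{tabular}
\caption{Bounds for constant $s$, small constant $\eps$, and $\delta=1/n$.}
\label{tab:results}
\end{table}

The paper contributes (1) an estimator that needs no matching of blocks, and hence no margin, when $s\ge k$; (2) two estimators that exploit chance overlaps between demonstrations and cover the remaining parameters; and (3) a matching lower bound, which shows in particular that the margin property cannot simply be dropped when $s<k$.

\section{Background and Related Work}

\noindent\textbf{Fair and Interpretable Clustering}~~Bounds on the share of each group in each cluster go back to Chierichetti et al.~\cite{fairlet} and Bera et al.~\cite{bera}. Homogeneity was used as a measure of interpretability in~\cite{SGZ}. These papers take the thresholds as input. The demonstration model and the three candidate constraints are from~\cite{GSZ}, which is the closest earlier work. We know of no later improvement of its guarantees and of no lower bound in its model.

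\medskip
\noindent\textbf{Clustering with an Oracle}~~Recovering a whole partition from pair or subset queries has been studied with a margin~\cite{AKB} and without one~\cite{BMS,CDS}. There the learner chooses the queries and can reuse a representative of each cluster. Our learner has no such control, and sees a node twice only by chance.

\medskip
\noindent\textbf{Mixtures and Moments}~~A demonstration is essentially a sample from Kingman's paintbox~\cite{Kingman} with colors~\cite{DSQ}. The demonstrations that consist of one block are grouped samples from a mixture of $k$ distributions. Rabani, Schulman and Swamy~\cite{RSS} showed that the group size needed to learn general mixtures is $2k-1$; see~\cite{FanLi} for recovery without separation. Our model has more structure, and size $k$ suffices. Hundrieser et al.~\cite{HMLM} recover $k$ equally weighted atoms in a deconvolution model at the optimal rate $N^{-1/(2k)}$ in the sample size $N$, using Newton's identities and the stability of polynomial roots. We use the same algebra, and it is the source of the power $\eps^{-2k}$. Recovering a finite set from its projections is also classical~\cite{Heppes}.

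\medskip
\noindent\textbf{Estimation under a Hidden Symmetry}~~When each noisy observation is transformed by an unknown group element, the first moment that separates two signals governs the sample complexity~\cite{BRW,APS,BBE}. Lemma~\ref{lem:kl} adapts the divergence calculation of that literature to discrete labels. The observations there are independent given a parameter of fixed dimension. Demonstrations instead share a finite population, and their overlaps account for the dependence of~\eqref{eq:M} on $n$.

\medskip
\noindent\textbf{Collisions and Random Graphs}~~Raskhodnikova et al.~\cite{RRSS} obtained lower bounds for support size estimation by combining matched moments with the rarity of multiple collisions. We follow that principle, with connected families of demonstrations in place of collisions. We count these families by spanning trees, as in the theory of random graphs~\cite{ER}.

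\section{Problem Formulation}

\noindent\textbf{Problem Statement:}~~The learner knows a set $V$ of $n$ nodes, a metric on $V$, and a sensitive feature $f:V\to[q]$, whose values we call colors. Color $1$ is called red. The expert holds a partition $C_1^*,\dots,C_k^*$ of $V$. The learner knows $k$ and must estimate the thresholds that this partition satisfies.

We fix $k,q\ge2$ and $0<\tau\le 1/(2\max\{k,q\})$. The letters $c$ and $K$ denote positive constants that depend only on $k,q,\tau$ and may change between uses. The constants in $O$, $\Omega$ and $\Theta$ have the same dependence. The other parameters are free, subject to $2\le s\le n$, $0<\eps\le1$ and $0<\delta\le1/64$.

\begin{definition}[\cite{GSZ}]
A \textbf{demonstration} of size $s$ is a set $S$ of $s$ nodes together with its unordered partition into the nonempty \emph{blocks} $S\cap C_i^*$. It is \textbf{globally informative} if each block also carries its index $i$.
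\end{definition}

\begin{assumption}\label{ass}
The sets $S$ are independent and uniformly random. Every cluster and every color has at least $\tau n$ nodes.
\end{assumption}

Nothing is assumed about the metric. Demonstrations are not globally informative unless we say so.

\subsection{Fairness and Interpretability Constraints}
The \emph{composition} of cluster $i$ is the vector $x_i\in\R^q$ with $x_{ia}=|C_i^*\cap f^{-1}(a)|/n$. Let $w_i=\sum_a x_{ia}$ and $X=\{x_1,\dots,x_k\}$. Table~\ref{tab:constraints} lists the tightest thresholds for which the expert's clustering meets each candidate constraint.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Constraint & Thresholds\\
\hline\hline
Group fairness, $\omega_{GF}$ & $\alpha_{GF}=\min_{i,a}x_{ia}/w_i$,\quad $\beta_{GF}=\max_{i,a}x_{ia}/w_i$\\ \hline
Equal representation, $\omega_{EQ}$ & $\beta_{EQ}=(\min_i x_{i1})/(\max_i x_{i1})$\\ \hline
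Interpretability, $\omega_{IC}$ & $\beta_{IC}=\min_i\max_a x_{ia}/w_i$\\ \hline
\end{tabular}
\caption{The four thresholds to be learned.}
\label{tab:constraints}
\end{table}

\begin{definition}
The \textbf{demonstration complexity} $m^*=m^*(n,s,\eps,\delta)$ is the least $m$ for which some randomized learner, given $m$ demonstrations of size $s$, estimates all four thresholds within $\pm\eps$ with probability at least $1-\delta$, on every instance satisfying Assumption~\ref{ass}.
\end{definition}

Remark~\ref{rem:mult} translates our bounds to multiplicative error. The estimates can be passed to a fair clustering solver as in~\cite{GSZ}; we do not analyze that later step.

\section{Solution Approach}
Each threshold depends only on the set $X$. We therefore estimate $X$ in the Hausdorff distance $d_H$ of the $\ell_1$ norm. Thus $d_H(Z,X)\le\rho$ means that every point of either set is within $\rho$ of a point of the other.

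It is convenient to treat a demonstration as a sequence $v_1,\dots,v_s$ of independent uniform nodes, called \emph{draws}. The learner can simulate this exactly. It generates $s$ independent uniform elements of $[n]$, keeps their pattern of repetitions, and fills that pattern with the nodes of $S$ in random order.

\subsection{Naive Algorithm}
If distances cannot be used to merge blocks, one could tabulate the color patterns of the demonstrations and fit a clustering to the frequencies. For small demonstrations this fails with any amount of data.

\begin{example}
Let $k=3$ and $s=2$, and give each cluster $4N$ blue nodes. Let the red counts be $(N,5N,6N)$ in one clustering and $(2N,3N,7N)$ in another. The two triples have equal sums and equal sums of squares. For each pair of colors, the two clusterings therefore have the same number of same-cluster pairs. Yet $\beta_{EQ}$ is $1/6$ in the first and $2/7$ in the second.
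\end{example}

The triples do differ in their sums of cubes. In general we need statistics that involve $k$ nodes at once. These can come from one demonstration if $s\ge k$, and otherwise from $r$ demonstrations with a common node.

\subsection{Proposed Algorithm}
For a direction $\theta\in[0,1]^q$, write $\theta(v)=\theta_{f(v)}$ and define
\[
y_i=\langle\theta,x_i\rangle,\qquad P_\theta(z)=\prod_{i=1}^k(z-y_i).
\]
Renaming the clusters does not change $P_\theta$, so estimates of it can be averaged without matching any blocks. Algorithm~\ref{alg:root} does this for the $D=k(q-1)+1$ directions
\[
\theta^{(\ell)}=\big(1,\ \ell/D,\ \dots,\ (\ell/D)^{q-1}\big),\qquad \ell\in[D].
\]

\begin{algorithm}[h]
\caption{Compositions from Roots}\label{alg:root}
\begin{algorithmic}[1]
\FOR{$\ell\in[D]$}
\STATE $Q_\ell\leftarrow$ monic estimate of $P_{\theta^{(\ell)}}$, from \eqref{eq:poly} if $s\ge k$ and from \eqref{eq:anchor} if $s<k$
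\STATE $R_\ell\leftarrow$ the set of real parts of the roots of $Q_\ell$
\ENDFOR
\STATE Return the set $Z$ assembled from $R_1,\dots,R_D$ by Lemma~\ref{lem:proj}
\end{algorithmic}
\end{algorithm}

Suppose $s\ge k$. For one demonstration let $Y_i=\sum_{j:\,v_j\in C_i^*}\theta(v_j)$, and put
\begin{equation}\label{eq:poly}
\widehat P_\theta(z)=\sum_{I\subseteq[k]}(-1)^{|I|}\,z^{k-|I|}\,\frac{\prod_{i\in I}Y_i}{s(s-1)\cdots(s-|I|+1)} .
\end{equation}
This expression is symmetric in the $Y_i$, and absent clusters have $Y_i=0$, so the learner can compute it. The estimate of $P_\theta$ is its average over the demonstrations.

Suppose $s<k$. The learner reads a $\mathrm{Poisson}(\mu n)$ number of demonstrations, for a parameter $\mu\le1$. A node $v$ is an \emph{anchor} if it is the first draw of at least $r$ of them, which has probability $\pi=\Pr[\mathrm{Poisson}(\mu)\ge r]$. The first $r$ such demonstrations contain $r(s-1)\ge k-1$ other draws $v'_1,v'_2,\dots$, and they reveal whether $v'_l\sim v$, that is, whether $v_l'$ lies in the cluster of $v$. For $j\in[k]$ we estimate the power sum $\sum_i y_i^j$ by
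\begin{equation}\label{eq:anchor}
\frac1{n\pi}\sum_{v\in V}W_{v,j},\qquad
W_{v,j}=\mathbf 1[v\text{ is an anchor}]\;\theta(v)\prod_{l=1}^{j-1}\theta(v'_l)\,\mathbf 1[v'_l\sim v].
\end{equation}
Newton's identities turn these $k$ numbers into a monic polynomial of degree $k$.

\subsection{Linking Algorithm for Overlapping Demonstrations}
When overlaps are frequent, the learner can create cluster names of its own. Join two nodes if they occur in a common block, and call the connected components on the observed nodes \emph{linked classes}. Each linked class lies inside one true cluster. A class is \emph{large} if it has at least $b=\tau n/(6s)$ nodes. Algorithm~\ref{alg:link} uses each large class to recognize its cluster in later demonstrations.

\begin{algorithm}[h]
\caption{Compositions from Linked Classes}\label{alg:link}
\begin{algorithmic}[1]
\STATE Compute the linked classes of a first batch of demonstrations
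\FOR{each large class $\Gamma$}
\STATE Take the demonstrations of a second batch whose first $\lfloor s/2\rfloor$ draws meet $\Gamma$
\STATE $z_{\Gamma,a}\leftarrow$ the fraction of their remaining draws that have color $a$ and lie in the block meeting $\Gamma$
\ENDFOR
\STATE Return $Z=\{z_\Gamma:\Gamma\text{ large}\}$
\end{algorithmic}
\end{algorithm}

Several large classes may belong to one cluster. This is harmless in Hausdorff distance.

\section{Theoretical Analysis}
We first collect four tools, then bound the number of demonstrations used by each estimator, and finally prove the lower bound. We use the inequalities of Hoeffding and Bernstein, and the Chernoff bound that a binomial variable with mean $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$.

\begin{lemma}\label{lem:lip}
Let $Z$ be finite with $d_H(Z,X)\le\rho\le\tau/(2k)$. Each formula of Table~\ref{tab:constraints}, evaluated on $Z$, is within $4k\rho/\tau$ of its value on $X$.
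\end{lemma}
\begin{proof}
If $0\le a\le w$, $|a'-a|\le\rho$ and $|w'-w|\le\rho\le w/2$, then $|a'/w'-a/w|\le2\rho/w'\le4\rho/w$. Apply this to the ratios $x_{ia}/w_i$, where $w_i\ge\tau$, and take minima and maxima. For $\beta_{EQ}$, apply it to $\min_i x_{i1}$ and $\max_i x_{i1}\ge\tau/k$.
\end{proof}

\begin{lemma}\label{lem:rouche}
Let $P(z)=\prod_{i=1}^k(z-y_i)$ with real $y_i$. Let $Q$ be a polynomial with $|Q(z)-P(z)|<|P(z)|$ for all complex $z$ such that $\min_i|z-y_i|\ge\eps$. Then the real parts of the roots of $Q$ are within Hausdorff distance $2k\eps$ of $\{y_1,\dots,y_k\}$.
\end{lemma}
\begin{proof}
The inequality fails at a root of $Q$, so every root is within $\eps$ of some $y_i$. Conversely, fix $i$. The open intervals of radius $\eps$ around the numbers $|y_j-y_i|$, $j\in[k]$, cover a part of $[0,2k\eps]$ of length at most $(2k-1)\eps$. Choose an uncovered $\rho\in[0,2k\eps]$. The circle $|z-y_i|=\rho$ is at distance at least $\eps$ from every $y_j$. By Rouch\'e's theorem it encloses a root of $Q$.
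\end{proof}

\begin{lemma}\label{lem:proj}
Given finite sets $R_1,\dots,R_D\subset\R$ with $d_H\big(R_\ell,\{\langle\theta^{(\ell)},x_i\rangle\}_{i}\big)\le\rho$ for all $\ell$, one can compute a finite set $Z$ with $d_H(Z,X)\le K\rho$.
\end{lemma}
\begin{proof}
Any $q$ of the directions form an invertible Vandermonde matrix. Hence there is a constant $\kappa$ with $\|z\|_1\le\kappa\max_{\ell\in I}|\langle\theta^{(\ell)},z\rangle|$ for all $z\in\R^q$ and all $I\subseteq[D]$ of size $q$. For each $(t_1,\dots,t_q)\in R_1\times\dots\times R_q$, solve the system $\langle\theta^{(\ell)},z\rangle=t_\ell$, $\ell\in[q]$. Put $z$ in $Z$ if $\langle\theta^{(\ell)},z\rangle$ is within $(\kappa+1)\rho$ of $R_\ell$ for every $\ell\in[D]$.

Given $i$, choose each $t_\ell$ within $\rho$ of $\langle\theta^{(\ell)},x_i\rangle$. The solution satisfies $\|z-x_i\|_1\le\kappa\rho$, so it belongs to $Z$. Conversely, let $z\in Z$. For every $\ell$ there is an $i$ with $|\langle\theta^{(\ell)},z-x_i\rangle|\le(\kappa+2)\rho$. Since $D>k(q-1)$, the same $i$ occurs for $q$ values of $\ell$. Then $\|z-x_i\|_1\le\kappa(\kappa+2)\rho$.
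\end{proof}

The next lemma is the standard median trick for metric spaces; see~\cite{HS}.

\begin{lemma}\label{lem:median}
Let $Z_1,\dots,Z_J$ be independent random finite sets with $\Pr[d_H(Z_j,X)>\rho]\le p$. One can select among them a set within $3\rho$ of $X$, except with probability $(4p)^{J/2}$.
\end{lemma}
\begin{proof}
Select any set that is within $2\rho$ of more than half of the sets. Except with probability $2^Jp^{J/2}$, more than half of the sets are within $\rho$ of $X$. In that case each of those sets is eligible, and every eligible set is within $2\rho$ of one of them.
\end{proof}

In the next four lemmas, \emph{learning $X$} means producing a finite set $Z$ such that $d_H(Z,X)\le K\eps$ with probability at least $1-K\delta$.

\begin{lemma}\label{lem:big}
If $s\eps^2\ge1$, then $\lceil\mlab\rceil$ demonstrations suffice to learn $X$.
\end{lemma}
\begin{proof}
One demonstration gives the set $Z$ of empirical compositions of its blocks, to which we add the zero vector if there are fewer than $k$ blocks. Let $A=\sqrt{1+\ln(8kq)}$. By Hoeffding's inequality,
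\[
\Pr[d_H(Z,X)>qA\eps]\le2kq\,e^{-2A^2s\eps^2}\le\tfrac14e^{-2s\eps^2}.
\]
Lemma~\ref{lem:median} with $J=\lceil\mlab\rceil$ then fails with probability at most $e^{-Js\eps^2}\le\delta$.
\end{proof}

\begin{lemma}\label{lem:poly}
If $s\ge k$ and $s\eps^2\le1$, then $O(\mroot)$ demonstrations suffice to learn $X$.
\end{lemma}
\begin{proof}
Fix a direction $\theta$ and let $\xi_i(v)=\theta(v)\mathbf 1[v\in C_i^*]$. On a uniform node, $\xi_i$ takes values in $[0,1]$ and has mean $y_i$. Since $\xi_i(v)\xi_{i'}(v)=0$ for $i\ne i'$, the product $\prod_{i\in I}Y_i$ is the sum of $\prod_{i\in I}\xi_i(v_{\sigma(i)})$ over the \emph{injections} $\sigma:I\to[s]$. Hence $\widehat P_\theta(z)$ is the average of $\prod_{i=1}^k\big(z-\xi_i(v_{\sigma(i)})\big)$ over all injections $\sigma:[k]\to[s]$. Writing $z-\xi_i=(z-y_i)-(\xi_i-y_i)$ gives
\begin{equation}\label{eq:centered}
\widehat P_\theta(z)-P_\theta(z)=\sum_{\emptyset\ne I\subseteq[k]}(-1)^{|I|}\,U_I\prod_{i\notin I}(z-y_i),
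\end{equation}
where $U_I$ is the average of $\prod_{i\in I}\big(\xi_i(v_{\sigma(i)})-y_i\big)$ over the injections $\sigma:I\to[s]$.

Each $U_I$ is a degenerate $U$-statistic~\cite{Hoeffding}. Its terms have mean zero and absolute value at most $1$. Two terms whose injections have different images are uncorrelated, because some draw then occurs in exactly one centered factor. Therefore
\[
\E U_I=0,\qquad \E U_I^2\le\binom{s}{|I|}^{-1}\le(k/s)^{|I|}.
\]
Let $Q$ and $\bar U_I$ be the averages of $\widehat P_\theta$ and $U_I$ over $N$ demonstrations. By~\eqref{eq:centered}, every $z$ with $\min_i|z-y_i|\ge\eps$ satisfies
\[
\frac{|Q(z)-P_\theta(z)|}{|P_\theta(z)|}\le F:=\sum_{I\ne\emptyset}|\bar U_I|\,\eps^{-|I|}.
\]
The variable $F$ does not depend on $z$. Since $k/(s\eps^2)\ge1$, we have $\E F\le N^{-1/2}\big(4k/(s\eps^2)\big)^{k/2}$.

Take $N=\lceil(40D)^2(4k/(s\eps^2))^k\rceil$. By Markov's inequality, $F<1$ in all $D$ directions with probability at least $39/40$. On that event Lemmas~\ref{lem:rouche} and~\ref{lem:proj} show that Algorithm~\ref{alg:root} returns a set within $K\eps$ of $X$. Run it on $\lceil L\rceil$ separate batches and apply Lemma~\ref{lem:median}. The failure probability is at most $10^{-L/2}\le\delta$.
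\end{proof}

\begin{lemma}\label{lem:anchor}
There is a constant $A\ge1$ such that, if $s<k$ and $AL\eps^{-2k}\le n$, then $O\big(n^{1-1/r}(L\eps^{-2k})^{1/r}\big)$ demonstrations suffice to learn $X$.
\end{lemma}
\begin{proof}
Use~\eqref{eq:anchor} with $\mu=(AL\eps^{-2k}/n)^{1/r}\le1$ and a budget of $\lceil3\mu n\rceil$ demonstrations. The Poisson variable exceeds the budget with probability at most $e^{(e-1)\mu n-3\mu n}\le e^{-\mu n}$. This is at most $\delta$, since $\mu n\ge\mu^rn\ge L$. We may therefore analyze the estimator without a budget.

By Poisson splitting, the lists of demonstrations with first draw $v$ are independent for different $v$, and their lengths are $\mathrm{Poisson}(\mu)$. Their other draws are independent and uniform. For fixed $\theta$ and $j$, the variables $W_{v,j}$ are thus independent, lie in $[0,1]$, and have variance at most $\pi$. For $v\in C_i^*$ we have $\E W_{v,j}=\pi\,\theta(v)\,y_i^{j-1}$. Summing over $v$ shows that~\eqref{eq:anchor} has mean $\sum_iy_i^j$.

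Let $\Delta=c_1\eps^k$, with a constant $c_1\le1$ chosen below. By Bernstein's inequality, the error of~\eqref{eq:anchor} exceeds $\Delta$ with probability at most $2e^{-\Delta^2n\pi/3}$. We have $\pi\ge\mu^r/(e\,r!)$ and $r<k$. Taking $A=3e\,k!/c_1^2$ makes this probability at most $2\delta$. So all $kD$ power sums are estimated within $\Delta$, except with probability $2kD\delta$.

The true power sums lie in $[0,1]$, and the coefficients of $P_\theta$ are fixed polynomials in them. The coefficients of the estimate $Q$ therefore have error at most $K\Delta$, with $K$ independent of $c_1$. Hence
\[
|Q(z)-P_\theta(z)|\le kK\Delta\max\{1,|z|\}^k .
\]
If $|z-y_i|\ge\eps$, then $|z-y_i|\ge(\eps/2)\max\{1,|z|\}$, because $y_i\in[0,1]$. So $|P_\theta(z)|\ge(\eps/2)^k\max\{1,|z|\}^k$ whenever $\min_i|z-y_i|\ge\eps$. Choose $c_1<2^{-k}/(kK)$ and apply Lemmas~\ref{lem:rouche} and~\ref{lem:proj}.
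\end{proof}

\begin{lemma}\label{lem:link}
If $s\eps^2\le1$, then Algorithm~\ref{alg:link} learns $X$ from $O(\mlink+\mlab)$ demonstrations.
\end{lemma}
\begin{proof}
Let $t=\lfloor s/2\rfloor\ge s/3$. A sequence of $t$ draws meets any fixed set of at least $b$ nodes with probability at least $1-e^{-tb/n}\ge\gamma$, where $\gamma=1-e^{-\tau/18}$. The first batch has $m_1+m_2$ demonstrations and the second has $m_3$, where
\[
m_1=\lceil2\mlink+8L/\tau\rceil,\qquad m_2=\lceil8m_1/\gamma^2\rceil,\qquad m_3=\lceil16\mlab/\gamma\rceil .
\]
Since $\mlab\ge L\ge1$, the total is as claimed.

\emph{Every cluster contains a large class.} Fix $i$, and let $T$ be the set of nodes of $C_i^*$ seen in the first $m_1$ demonstrations. While fewer than $3b\le\tau n/4$ of these nodes have been seen, each draw is a new one with probability at least $\tau/2$. Since $m_1s\tau/2\ge\max\{6b,8L\}$,
\[
\Pr[|T|<3b]\le\Pr[\mathrm{Bin}(m_1s,\tau/2)<3b]\le\delta .
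\]
Suppose $|T|\ge3b$. Each demonstration has at most one block in $C_i^*$, so at this point at most $m_1$ linked classes meet $T$. This number never increases.

Reveal the next $m_2$ demonstrations one at a time. As long as $C_i^*$ contains no large class, the classes meeting $T$ can be split into two families, each covering at least $b$ nodes. To see this, add classes to the first family until it covers at least $b$ nodes; it then covers fewer than $2b$. With probability at least $\gamma^2$, the first $t$ draws of the next demonstration meet one family and the following $t$ draws meet the other. The number of classes meeting $T$ then decreases, which can happen at most $m_1-1$ times. So the probability of ending without a large class in $C_i^*$ is at most
\[
\Pr[\mathrm{Bin}(m_2,\gamma^2)<m_1]\le e^{-m_1}\le\delta .
\]

\emph{There are $O(L)$ large classes.} Their number is at most the number of blocks, which is at most $k(m_1+m_2)$. This is $O(L)$ if $s^2\ge n$. Their number is also at most $(m_1+m_2)s/b=O(1+Ls^2/n)$, which is $O(L)$ if $s^2<n$.

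\emph{Every large class gives a good estimate.} Condition on the first batch and fix a large class $\Gamma\subseteq C_i^*$. Line 3 takes at least $\gamma m_3/2$ demonstrations, except with probability $e^{-\gamma m_3/8}\le\delta^2$. This selection depends only on the first $t$ draws of each demonstration. The remaining draws of the selected demonstrations are therefore independent and uniform, and there are at least $\gamma m_3s/4\ge4L/\eps^2$ of them. Such a draw lies in the block meeting $\Gamma$ exactly when it lies in $C_i^*$. By Hoeffding's inequality, $\|z_\Gamma-x_i\|_1\le q\eps$ except with probability $2q\delta^2$.

A union bound over the clusters and the large classes gives $d_H(Z,X)\le q\eps$, except with probability $2k\delta+O(L\delta^2)=O(\delta)$.
\end{proof}

Together these four lemmas cover every choice of the parameters.

\begin{theorem}\label{thm:upper}
For all $n,s,\eps,\delta$, we have $m^*\le KM$, with $M$ as in~\eqref{eq:M}. The learner does not use the metric.
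\end{theorem}
\begin{proof}
Dividing $\eps$ and $\delta$ by constants changes $M$ by at most a constant factor. By Lemma~\ref{lem:lip}, it is therefore enough to learn $X$ from $O(M)$ demonstrations. If $s\eps^2\ge1$, use Lemma~\ref{lem:big}. Assume now that $s\eps^2<1$.

If $s\ge k$, then $r=1$ and $M=1+\mlab+\min\{\mlink,\mroot\}$. Use the better of Lemmas~\ref{lem:poly} and~\ref{lem:link}.

If $s<k$, then $\mlink=\Theta(n)$ and $\mroot=\Theta(L\eps^{-2k})$. When $AL\eps^{-2k}\le n$, the minimum in~\eqref{eq:M} has order $n^{1-1/r}(L\eps^{-2k})^{1/r}$, and we use Lemma~\ref{lem:anchor}. Otherwise the minimum has order $\mlink$, and we use Lemma~\ref{lem:link}.
\end{proof}

We turn to the lower bound, where we work directly with uniformly random sets of size $s$. Index the clusters by $\mathbb Z_k$ and let
\[
u_i(\phi)=\cos(\phi+2\pi i/k),\qquad i\in\mathbb Z_k,
\]
where $\pi$ now has its usual meaning. Note that $\sum_iu_i(\phi)=0$. For $0<h\le1/2$, let $\Pi_\phi$ be the random clustering in which the nodes receive independent labels as follows. A red node receives label $i$ with probability $(1+hu_i(\phi))/k$, and every other node receives a uniform label. The \emph{shifted labels} of a set of nodes are obtained by adding one independent uniform element of $\mathbb Z_k$ to all their labels. They determine how the set is partitioned.

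\begin{lemma}\label{lem:kl}
Fix $\phi_0,\phi_1$ and a set of $t$ nodes, and compare $\Pi_{\phi_0}$ with $\Pi_{\phi_1}$. The Kullback--Leibler divergence between the laws of the labels is at most $8th^2$. The divergence between the laws of the shifted labels is at most $8(th^2)^k$, and it is zero if $t<k$.
\end{lemma}
\begin{proof}
We use $\KL\le\chi^2$. For one red node, the $\chi^2$-divergence is at most $(2h)^2/(1-h)\le8h^2$. Independence gives the first claim. By data processing, it also gives the bound $8(th^2)^k$ when $th^2\ge1$.

Let $R$ be the set of red nodes among the $t$. With respect to the uniform law on $\mathbb Z_k^t$, the shifted labels have density
\[
p_\phi(z)=\frac1k\sum_{l\in\mathbb Z_k}\prod_{v\in R}\big(1+hu_{z_v+l}(\phi)\big)=\sum_{I\subseteq R}h^{|I|}g_{I,\phi}(z),
\]
where
\[
g_{I,\phi}(z)=\frac1k\sum_{l\in\mathbb Z_k}\prod_{v\in I}u_{z_v}(\phi+2\pi l/k).
\]
The product $\prod_{v\in I}u_{z_v}(\phi)$ is a trigonometric polynomial in $\phi$ of degree at most $|I|$. Averaging over $l$ removes every frequency that is not a multiple of $k$. So $g_{I,\phi}$ does not depend on $\phi$ when $|I|<k$. In particular, the divergence is zero when $t<k$.

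Finally, let $th^2\le1$. The function $g_{I,\phi_0}-g_{I,\phi_1}$ depends only on the coordinates in $I$, has mean zero in each of them, and is bounded by $2$. These functions are thus orthogonal under the uniform law, and
\[
\E\,(p_{\phi_0}-p_{\phi_1})^2\le4\sum_{j\ge k}\frac{(th^2)^j}{j!}\le4(e-2)(th^2)^k .
\]
The arithmetic mean over $l$ in $p_\phi$ is at least the geometric mean. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\sum_iu_i=0$, this gives $p_\phi(z)\ge e^{-th^2}\ge1/e$. The $\chi^2$-divergence is therefore at most $4e(e-2)(th^2)^k\le8(th^2)^k$.
\end{proof}

\begin{lemma}\label{lem:total}
Draw a clustering from $\Pi_\phi$ and then $m$ demonstrations of it. Let $\mathcal D$ be the Kullback--Leibler divergence between the laws of the demonstrations for $\phi=\phi_0$ and $\phi=\phi_1$. Then $\mathcal D\le8msh^2$, and this also holds for globally informative demonstrations. For ordinary demonstrations with $m\le\mlink/(2e)$,
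\[
\mathcal D\le K\,(sh^2)^k\,m\,(m/\mlink)^{r-1}.
\]
\end{lemma}
\begin{proof}
The sampled sets $S_1,\dots,S_m$ are independent of the labels and have the same law in both cases. So $\mathcal D$ is the expected divergence given these sets. They cover at most $ms$ nodes, and Lemma~\ref{lem:kl} gives the first claim.

Join two indices in $[m]$ if their sets intersect. Different components of this graph cover disjoint sets of nodes. Shift the labels in each component independently. The shifted labels of different components are then independent, and together they determine all the demonstrations.

A component with $j$ indices covers at most $j(s-1)+1\le js$ nodes. If $j<r$, it covers fewer than $k$ nodes. Writing $N_j$ for the number of components with $j$ indices, Lemma~\ref{lem:kl} gives
\[
\mathcal D\le8(sh^2)^k\sum_{j\ge r}j^k\,\E N_j .
\]
A random $s$-set meets a fixed $s$-set with probability at most $s^2/n=1/\mlink$. By removing leaves one at a time, a given tree on $j$ indices is present with probability at most $\mlink^{-(j-1)}$. Every component has a spanning tree, so Cayley's formula yields
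\[
\E N_j\le\binom mj j^{j-2}\,\mlink^{-(j-1)}\le em\,(em/\mlink)^{j-1}.
\]
Since $em/\mlink\le1/2$ and $r<k$, the sum over $j\ge r$ is at most $Km(m/\mlink)^{r-1}$.
\end{proof}

If all colors have equal size, the expected compositions under $\Pi_\phi$ are
\[
\bar x_i(\phi)=\tfrac1{kq}\big(1+hu_i(\phi),1,\dots,1\big).
\]
The next lemma shows that every threshold is sensitive to $\phi$.

\begin{lemma}\label{lem:gap}
There are constants $g,h_0>0$ with the following property. For each of the four thresholds there are $\phi_0,\phi_1$ such that, for all $h\le h_0$, its values on $\{\bar x_i(\phi_0)\}_i$ and $\{\bar x_i(\phi_1)\}_i$ differ by at least $gh$.
\end{lemma}
\begin{proof}
In $\bar x_i$, red has share $1/q+(q-1)hu_i/q^2+O(h^2)$, and each other color has share $1/q-hu_i/q^2+O(h^2)$. Let $u^+=\max_iu_i$ and $u^-=-\min_iu_i$. Up to errors $O(h^2)$,
\begin{align*}
\alpha_{GF}&=\frac1q-\frac h{q^2}\max\{(q-1)u^-,u^+\},&
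\beta_{EQ}&=1-h(u^++u^-),\\
\beta_{GF}&=\frac1q+\frac h{q^2}\max\{(q-1)u^+,u^-\},&
\beta_{IC}&=\frac1q+\frac h{q^2}\min_i\max\{(q-1)u_i,-u_i\}.
\end{align*}
It suffices to check that no coefficient of $h$ is constant in $\phi$. The maxima in $\alpha_{GF}$ and $\beta_{GF}$ equal $q-1$ at $\phi=\pi$ and $\phi=0$ respectively, and they are smaller when all $|u_i|<1$. The minimum in $\beta_{IC}$ is zero at $\phi=\pi/2$, and it is positive when no $u_i$ vanishes. Finally, $u^++u^-=\max_{i,j}(u_i-u_j)$ is a maximum of finitely many functions of the form $a\cos\phi+a'\sin\phi$, and it is positive near $\phi=0$. On some interval it therefore equals one nonzero function of this form, which is not constant.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds whenever $\eps\le c$ and $L\le cn\eps^2$. Fix any one of the four thresholds. A learner that estimates it within $\pm\eps$ with probability at least $1-\delta$, on every instance satisfying Assumption~\ref{ass}, needs $\Omega(M)$ demonstrations. In particular,
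\[
m^*(n,s,\eps,\delta)=\Theta(M).
\]
\end{theorem}
\begin{proof}
Give each color $\lfloor n/q\rfloor$ or $\lceil n/q\rceil$ nodes, and let all distances be $1$. Take $\phi_0,\phi_1$ from Lemma~\ref{lem:gap} and set $h=5\eps/g$. For small $c$ we have $h\le\min\{h_0,1/2\}$. The threshold's values on the two sets $\{\bar x_i(\phi)\}_i$, which we call its reference values, then differ by at least $5\eps$.

Under $\Pi_\phi$, the mean of $x_{ia}$ is within $1/n$ of $\bar x_{ia}(\phi)$. Since $n\eps^2\ge L/c$, Hoeffding's inequality shows, for small $c$, that
\[
\max_i\|x_i-\bar x_i(\phi)\|_1\le\tau\eps/(4k)
\]
with probability at least $1-\delta$. The coordinates of each $\bar x_i$ sum to at least $3/(4k)$, so on this event Assumption~\ref{ass} holds. By Lemma~\ref{lem:lip}, applied with $\{\bar x_i\}_i$ in the role of $X$, the true threshold is also within $\eps$ of its reference value.

Suppose the learner uses $m$ demonstrations. Choosing the reference value nearer to its output gives a test between $\phi_0$ and $\phi_1$ whose two error probabilities are each at most $2\delta$. The Bretagnolle--Huber inequality~\cite[Chapter~2]{Tsybakov} says that the error probabilities of any test between two laws with divergence $\mathcal D$ sum to at least $\frac12e^{-\mathcal D}$. Hence $\mathcal D\ge L-\ln8\ge L/2$.

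The first bound of Lemma~\ref{lem:total} now gives $m=\Omega(\mlab)$, and in particular $m\ge1$. The second shows that either $m>\mlink/(2e)$ or $m^r=\Omega(\mlink^{r-1}\mroot)$. Together these give $m=\Omega(M)$. The last statement follows from Theorem~\ref{thm:upper}.
\end{proof}

\begin{corollary}\label{cor:const}
Fix $s$ and a sufficiently small $\eps$, allow the implied constants to depend on them, and let $L\le cn\eps^2$. Then $m^*=\Theta(L)$ if $s\ge k$, and $m^*=\Theta(n^{1-1/r}L^{1/r})$ if $s<k$.
\end{corollary}
\begin{proof}
In~\eqref{eq:M}, both $\mlab$ and $\mroot$ are $\Theta(L)$, while $\mlink=\Theta(n)$ and $L=O(n)$.
\end{proof}

For example, let $k=5$ and let $\delta$ be constant. Demonstrations of size $2$, $3$, $4$ and $5$ have complexity of order $n^{3/4}$, $n^{1/2}$, $n^{1/2}$ and $1$, respectively. The same argument makes the globally informative guarantee of~\cite{GSZ} sharp.

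\begin{corollary}\label{cor:global}
Under the conditions of Theorem~\ref{thm:lower}, $\Theta(1+\mlab)$ globally informative demonstrations are necessary and sufficient.
\end{corollary}
\begin{proof}
For the upper bound, pool all draws and apply Hoeffding's inequality and Lemma~\ref{lem:lip}. For the lower bound, repeat the proof of Theorem~\ref{thm:lower} using only the first bound of Lemma~\ref{lem:total}.
\end{proof}

\begin{remark}\label{rem:mult}
If a threshold is at least a constant $\beta_0>0$, then additive error $\beta_0\eps$ gives a factor $1\pm\eps$. Conversely, all thresholds are at most $1$, and for small $\eps$ those in the proof of Theorem~\ref{thm:lower} are at least $1/(2q)$. Both theorems therefore hold for multiplicative error on instances whose thresholds are at least a fixed $\beta_0\le1/(2q)$, with constants that also depend on $\beta_0$.
\end{remark}

\noindent\textbf{Discussion.}
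In~\cite{GSZ} the expert's clustering is optimal for an objective such as $k$-center, subject to the constraint. Our hard instances respect this, because all partitions into $k$ clusters have the same $k$-center cost when all distances are $1$. They even satisfy the margin property with its strict inequality replaced by a weak one.

The experiments of~\cite{GSZ} report inaccurate thresholds when the expert samples one color less often than another. For $s\ge k$ this can be corrected without knowing the sampling rates.

\begin{corollary}
Let $s\ge k$. Suppose that each demonstration consists of $s$ independent draws from an unknown distribution that is constant on each color and gives each color total probability at least $\tau$. If the size conditions of Assumption~\ref{ass} hold, then $O(1+\mlab+\mroot)$ demonstrations suffice to estimate all four thresholds within $\pm\eps$ with probability at least $1-\delta$.
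\end{corollary}
\begin{proof}
Let $\nu_a=|f^{-1}(a)|/n$, which the learner knows, and let $\tilde\nu_a\ge\tau$ be the probability of drawing color $a$. A draw has color $a$ and lies in $C_i^*$ with probability $\tilde x_{ia}=x_{ia}\tilde\nu_a/\nu_a$. The proofs of Lemmas~\ref{lem:big} and~\ref{lem:poly} use only that the draws are independent and identically distributed, so they learn $\{\tilde x_i\}_i$. By Hoeffding's inequality, $O(L/\eps^2)$ draws also give every $\tilde\nu_a$ within $\tau\eps/2$, except with probability $\delta$. Multiplying coordinate $a$ by the resulting estimate of $\nu_a/\tilde\nu_a$ learns $X$. Conclude as in Theorem~\ref{thm:upper}.
\end{proof}

\section{Summary and Future Work}
Fairness thresholds can be learned from demonstrations without cluster names and without any geometric assumption, and~\eqref{eq:M} gives the optimal number of demonstrations. Once each demonstration has $k$ nodes, the number needed does not grow with the dataset. With fewer nodes, any learner that reaches a small enough error must wait for overlaps, at a cost that is a power of $n$.

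Our constants depend on $k$, $q$ and $\tau$ and have not been optimized. The dependence on $k$ is at least exponential, and the lower bound requires $\eps$ to be small in terms of $k$. It remains open to find the complexity for growing $k$ at fixed accuracy. We have also not matched the upper bound when $n\eps^2$ is below a constant multiple of $L$, where it calls for at least order $n$ draws. This paper contains no experiments. Testing the estimators on human demonstrations, and extending them to experts who make mistakes, are natural next steps.

\end{document}
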